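# Crowding Spatial Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncontaminated effect of a spatial treatment is its effect when no other site is treated. The existing rate-optimal design keeps all sites far apart. We show that this is no longer optimal once interactions between sites weaken with distance. We consider one-time experiments in a regular $d$-dimensional region with volume of order $V$. Outcomes are bounded, and both the effect of a site and the interaction between two sites decay with exponent $d+\gamma$. These conditions hold in a broad class of smooth, contractive spatial equilibria. For given $\gamma$, the minimax rate for the effect near a site, over all designs and all estimators, is $V^{-(2\gamma+d)/(4\gamma+3d)}$. It is attained by packing some sites into rare dense zones and giving nearby observations negative weights. Every design with at most Poisson-order clustering, including Matérn thinning, is polynomially slower, whatever the estimator. Under undersmoothing and non-degeneracy, we obtain asymptotically exact confidence intervals. We also find the minimax rate for the effect of a site aggregated over all distances, up to logarithmic factors when $\gamma=d$.

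**JEL Codes:** C14, C21, C93

**Keywords:** experimental design, spatial treatments, interference, minimax rates, spatial equilibrium

## 1 Introduction

A clinic, a police patrol or a bike station is assigned to a location, and it affects people according to their distance from it. Pollmann (2023) and Wang et al. (2025) provide causal frameworks for such spatial treatments. An experimenter who wants to know what one site does faces a difficulty. Precision requires many sites, but each site changes the environment in which the others are measured.

Faridani and Leung (2026), henceforth FL, formulate this as a design problem. They assume that all sites farther than $\rho$ from a unit jointly change its outcome by $O(\rho^{-\gamma})$, and they separate sites by Matérn thinning. In a region of volume $V$, their estimator converges at rate $V^{-\gamma/(2\gamma+d)}$. They prove that no design and linear estimator can do better under that assumption.

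Economic models of spillovers typically deliver more than this bound. One remote site matters less than all remote sites together, and two sites far from each other barely interact. We show that both properties hold in smooth, contractive spatial equilibria, and we solve the design problem under these two properties, up to constants. We impose no functional form, additivity or homogeneity.

The solution is to crowd some of the sites on purpose. Separation makes contamination small, but it also makes the remainder too faint to measure. A dense zone amplifies contamination, so a few such zones reveal how much to subtract everywhere else. The rates are $V^{-e}$, with the following exponents.

| | $e$ | $e$ at $\gamma=d$ |
|---|---|---|
| FL's assumption (their Theorems 1 and 2) | $\gamma/(2\gamma+d)$ | $1/3$ |
| Our assumptions, uncrowded designs (Theorem 4) | $(\gamma+d)/(2\gamma+3d)$ | $2/5$ |
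| Our assumptions, all designs (Theorem 3) | $(2\gamma+d)/(4\gamma+3d)$ | $3/7$ |

The last two rows are matching upper and lower bounds over all estimators. The step from the first row to the second comes from the assumptions, so it does not contradict FL's lower bound. The step from the second to the third requires a different kind of design.

FL's estimand concerns units within a bounded distance of a site. Cost-benefit analysis requires the effect summed over all units, since a local benefit may be offset by displacement elsewhere (see, e.g., Blattman et al., 2021). We find the minimax rate for this aggregate effect as well. Its form changes at $\gamma=d$. When $\gamma<d$, every rate-optimal design must use a number of sites at least proportional to the volume of the region.

Our design builds on several earlier ideas. Varying the density of treatment across areas is the principle of randomized saturation (Hudgens and Halloran, 2008; Baird et al., 2018). Adding contamination in order to extrapolate it away is the principle of SIMEX (Cook and Stefanski, 1994). Extrapolation, signed weights and concentration of the treatment budget are used for global effects in low-order network models by Cortez et al. (2022), Cortez-Rodriguez et al. (2023, 2024) and Eichhorn et al. (2024). Peng et al. (2025) reduce interference bias to second order. Borusyak et al. (2026) show that correlated assignments strengthen the spillover signal in a linear exposure model. Watson et al. (2026) argue, in an additive model with a common kernel, that spacing leaves residual spillovers unverifiable. These papers do not derive minimax rates for uncontaminated effects.

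Leung (2022) and Faridani and Niehaus (2026) study optimal rates for global effects under spatial interference. Kandiros et al. (2026) study minimax risk over all designs and estimators in network experiments. Their direct effect is a discrete counterpart of the uncontaminated effect, in a model where interference is arbitrary between neighbors and absent otherwise.

## 2 Setup

Sites are placed in a compact region $\mathcal R\subseteq[0,\lambda)^d$, and we write $V=\lambda^d$. Units are distributed according to a known measure $\eta$. If the finite set $S\subseteq\mathcal R$ is treated, the unit at $x$ has the non-random outcome $Y_x(S)$. All functions are assumed measurable. A *design* draws a random set $\mathbf S$ before any outcome is seen, and the analyst then observes $Y_x(\mathbf S)$ for all $x$.

The analyst specifies a distribution $F$ on $\mathcal R$ and a bounded interval $\Delta$. Let $\mathcal A(s)=\{x:\|x-s\|\in\Delta\}$ and $h=\max\{1,\sup\Delta\}$, and let $B(x,\rho)$ denote a closed ball.

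**Assumption 1 (Region).** $F$ has a density $f\le\bar f/V$, and $F(B(s,\rho))\ge\underline f\rho^d/V$ for $s\in\mathcal R$ and $\rho\le\lambda$. Also $\eta(B(x,1))\le\bar\eta$ for all $x$, and $\eta(\mathcal A(s))\ge\underline\eta$ for $s\in\mathcal R$. The four constants are positive and finite.

We take $f=0$ outside $\mathcal R$. The conditions on $F$ hold if $\mathcal R$ is a dilation of a fixed Lipschitz domain and $Vf$ is bounded above and away from zero on it.

Fix $\gamma>0$ and define
$$\alpha=d+\gamma,\qquad w_{xy}=(1+\|x-y\|)^{-\alpha},\qquad D_sY_x(S)=Y_x(S\cup\{s\})-Y_x(S).$$

**Assumption 2 (Spillovers).** For a constant $c>0$, all $x$, all finite $S\subseteq \mathcal R$ and all distinct $s,t\in\mathcal R\setminus S$:

(a) $|Y_x(S)|\le c$ and $|D_sY_x(S)|\le c\,w_{xs}$;

(b) $|D_sD_tY_x(S)|\le c\,w_{st}(w_{xs}+w_{xt})$.

Part (a) bounds the effect of one site. Part (b) says that two sites are nearly additive when they are far from each other. Nearby sites may be strong substitutes or complements. For comparison, FL assume that
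$$|Y_x(S)-Y_x(S')|\le c\rho^{-\gamma}\quad\text{whenever } S\cap B(x,\rho)=S'\cap B(x,\rho).\tag{1}$$
On configurations with boundedly many sites per unit ball, (a) implies (1) with a larger constant. Thus $\gamma$ has the same meaning in both papers.

To motivate Assumption 2, let each location have a state $\psi_x\in\mathbb R^k$, such as local prices and quantities, whose first coordinate is $Y_x$. An equilibrium solves
$$\psi_x=\Phi_x\Big(S\cap B(x,h),\ \int G(x,y)\psi_y\,d\eta(y)\Big).\tag{2}$$
The response $\Phi_x$ may depend arbitrarily on $x$ and on the nearby sites.

**Proposition 1.** *Let Assumption 1 hold. Suppose that $\|\Phi_x\|\le c_\Phi$ and that, in its second argument, $\Phi_x$ is 1-Lipschitz and $C^2$ with second derivative bounded by $c_\Phi$. Suppose $\|G(x,y)\|\le g(x,y)\le c_\Phi w_{xy}$ for a symmetric $g$ with $\sup_x\int g(x,y)\,d\eta(y)\le\varrho<1$. Then (2) has a unique bounded solution. It satisfies Assumption 2 and (1), with $c$ depending only on $d,\gamma,h,\bar\eta,c_\Phi,\varrho$.*

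**Example 1.** Our upper bounds use Assumption 2 only on configurations with boundedly many sites per unit ball. They therefore also cover
$$Y_x(S)=\mathbf 1\{S\cap B(x,h')\ne\varnothing\}\sum_{s\in S}\kappa(x,s)+\varepsilon_x,$$
with $h'$ fixed, $\kappa(x,s)=O(w_{xs})$ and $\varepsilon_x$ bounded. Here the second difference vanishes unless $s$ or $t$ is within $h'$ of $x$. The outcome equation in FL's simulations has this form with $d=2$ and $\alpha=4$, apart from its Gaussian errors.

### 2.1 Causal Estimands

Let $\mu(s,S)=\eta(\mathcal A(s))^{-1}\int_{\mathcal A(s)}Y_x(S)\,d\eta(x)$. FL's uncontaminated effect and its aggregate counterpart are
$$\theta_0=\int\big(\mu(s,\{s\})-\mu(s,\varnothing)\big)\,dF(s),\qquad \Theta_0=\iint D_sY_x(\varnothing)\,d\eta(x)\,dF(s).$$
The latter is finite by Assumption 2(a). It is an uncontaminated version of the aggregate effects discussed by Pollmann (2023). We focus on $\theta_0$ until Section 3.3.

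### 2.2 Design

We begin with a heuristic. Sites placed about $r$ apart contaminate each other by roughly $r^{-\alpha}$, and to first order this contamination is proportional to their density. A zone with $M$ times the usual density produces $M$ times the contamination. Observations near such zones therefore need a total weight of only about $-1/M$ to cancel it. The zones can then be rare, and rare zones can be large without inflating the variance. It turns out that we can afford zones of volume $Mr^d$.

Proportionality fails when sites come within unit distance of each other, which happens at $M\approx r^d$. So contamination can be cancelled out to distance $r^2$.

The design has parameters $r$, $p$ and an integer $J\ge0$ satisfying
$$r\ge 2h,\qquad 2^J\le r,\qquad 2^Jr\le\lambda,\qquad 0<p\le 1/6.\tag{3}$$
A *level-$j$ cube* is a set $2^jr(i+[0,1)^d)$ with $i\in\mathbb Z^d$. Level-0 cubes are called *cells*. Two cubes *touch* if their closures intersect. Let $a_0=1$ and $a_j=(J+1-j)^{-2}$ for $1\le j\le J$, and put
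$$M_j=2^{jd}a_j^{-2},\qquad p_j=pa_j/M_j,\qquad \ell_j=rM_j^{-1/d}.$$
The treated set is generated as follows.

1. Independently for each cube $Q$ of level $j\le J$, draw $\xi_Q\sim\mathrm{Ber}(p_j)$ and an independent $U_Q$ uniform on $[0,1)^d$. Call $Q$ *on* if $\xi_Q=1$. Let $\Gamma_Q=Q\cap\ell_j(\mathbb Z^d+U_Q)$.
2. Call a cell *blocked* if it touches an on cube that does not contain it. Its *owner* is the largest on cube that contains it, if there is one.
3. In each unblocked cell $v$ with an owner $Q$, treat the points of $\Gamma_Q\cap v\cap\mathcal R$.

For a cell $u$, the set $\Gamma_u$ consists of one uniform point, which we call $X_u$. Thus $J=0$ gives a design in which all sites are at least $r$ apart. The higher levels add rare zones with $M_j$ sites per unblocked cell on average.

### 2.3 Estimators

For a cell $u$, let $\mathcal N_j(u)$ consist of the level-$j$ cube containing $u$ and the $3^d-1$ other level-$j$ cubes touching that cube. Let $\Omega_j(u)$ be their union. Let $\mathcal L_j(u)$ be the level-$j$ cubes that tile $\Omega_{j+1}(u)\setminus\Omega_j(u)$. These are the interaction lists of Greengard and Rokhlin (1987).

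Set $b_{-1}=0$ and $b_j=p_jM_j+(1-p_j)b_{j-1}$. This is the mean number of points per cell supplied by levels up to $j$, before blocking. Define $q_j\le0$ by
$$q_jM_j+(1-q_j)b_{j-1}=0.\tag{4}$$
If a level-$j$ cube could be switched on with the "probability" $q_j$, it would contain no sites on average. Our weights are likelihood ratios for this fictitious design:
$$W_u=\prod_{j=0}^J\ \prod_{\substack{Q\in\mathcal N_j(u)\cup\mathcal L_j(u)\\ Q\ne u}}\omega_{uQ},\qquad \omega_{uQ}=\frac{q}{p_j}\xi_Q+\frac{1-q}{1-p_j}(1-\xi_Q),$$
where $q=q_j$ for $Q\in\mathcal L_j(u)$ and $q=0$ for $Q\in\mathcal N_j(u)$. With $H_u=\xi_u/p-(1-\xi_u)/(1-p)$, define
$$Z_u=r^df(X_u)\,\mu(X_u,\mathbf S)\,H_uW_u,\qquad \hat\theta=\sum_uZ_u,\qquad \hat\sigma^2=\sum_uZ_u^2,$$
where $Z_u=0$ if $X_u\notin\mathcal R$. Given $r,J,p$, neither the design nor the weights involve $\gamma$.

## 3 Asymptotic Theory

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $d,\gamma,h$ and the constants in Assumptions 1 and 2. We write $a\asymp b$ if also $b\lesssim a$. These constants stay fixed as $V$ grows, while $\mathcal R$, $F$, $\eta$ and the potential outcomes may change. Let $N=V/r^d$.

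### 3.1 Normal Approximation

Consider the oracle who observes every site in isolation. That oracle could compute
$$\hat\theta^*=\sum_uZ_u^*,\qquad Z_u^*=r^df(X_u)\Big(\frac{\xi_u}{p}\mu(X_u,\{X_u\})-\frac{1-\xi_u}{1-p}\mu(X_u,\varnothing)\Big).$$
This is a sum of independent variables with mean $\theta_0$.

**Theorem 1.** *Under Assumptions 1 and 2 and (3), we have $\mathbf E|\mathbf S|\le3pN$, $\mathrm{Var}(\hat\theta^*)\lesssim (pN)^{-1}$, and*
$$|\mathbf E\hat\theta-\theta_0|\lesssim p\,r^{-(\gamma+d)}2^{-J\gamma},\qquad \mathrm{Var}(\hat\theta-\hat\theta^*)\lesssim\frac{p+r^{-2\gamma}}{pN}.$$

Each additional level divides the bias bound by $2^\gamma$. The bounds on the variance and on the expected number of sites do not depend on $J$.

**Theorem 2.** *Let Assumptions 1 and 2 and (3) hold along a sequence with $r\to\infty$, $p\to0$, $pN\to\infty$ and $(pN)^{1/2}p\,r^{-(\gamma+d)}2^{-J\gamma}\to0$. If $\liminf\int\mu(s,\{s\})^2dF(s)>0$, then $\hat\sigma=O_p((pN)^{-1/2})$ and*
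$$(\hat\theta-\theta_0)/\hat\sigma\xrightarrow{d}\mathcal N(0,1).$$

The variance estimator needs no covariance terms, and it is consistent for the oracle variance.

### 3.2 Minimax Rate

For an estimand $\vartheta$ and a class of designs $\mathcal D$, let
$$\mathfrak R(\vartheta,\mathcal D)=\inf_{\text{design in }\mathcal D}\ \inf_{\hat\vartheta}\ \sup_Y\ \big(\mathbf E(\hat\vartheta-\vartheta)^2\big)^{1/2}.$$
Here $\hat\vartheta$ is any function of the observed outcomes and of the experimenter's randomization. The supremum is over potential outcomes satisfying Assumption 2. For $n\in[1,\infty]$, let $\mathcal D_n$ be the designs with $\mathbf E|\mathbf S|\le n$, so that $\mathcal D_\infty$ contains all designs.

**Theorem 3.** *Under Assumption 1, for all sufficiently large $V$ and all $n\in[1,\infty]$,*
$$\mathfrak R(\theta_0,\mathcal D_n)\asymp n^{-1/2}+V^{-\frac{2\gamma+d}{4\gamma+3d}}.$$
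*The rate is attained by $\hat\theta$ with $p=\min\{1/6,\,n/(3N)\}$ and*
$$r=V^{1/(4\gamma+3d)},\qquad J=\lfloor\log_2r\rfloor.\tag{5}$$

The region can therefore host on the order of $V^{(4\gamma+2d)/(4\gamma+3d)}$ sites while delivering the precision of that many independent replications. Further sites do not improve the rate.

We next show that crowding is necessary. Call a design *$K$-uncrowded* if $\mathbf E|\mathbf S|<\infty$ and
$$\mathbf E\,\#\{(s,t)\in\mathbf S^2:0<\|s-t\|\le\rho\}\le K\,(\mathbf E|\mathbf S|)^2\rho^d/V\quad\text{for all }\rho>0.\tag{6}$$
At every distance, such a design has at most a constant multiple of the number of close pairs produced by independent uniform sampling. Let $\mathcal U_K$ be the class of these designs.

**Theorem 4.** *Let Assumption 1 hold and let $V$ be sufficiently large.*

*(a) For each fixed $K$, with constants that may depend on $K$,*
$$\mathfrak R(\theta_0,\mathcal U_K)\gtrsim V^{-\frac{\gamma+d}{2\gamma+3d}}.$$
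*For $K$ large enough, this rate is attained in $\mathcal U_K$. For any fixed treatment probability and $K$ large enough, $\mathcal U_K$ contains FL's Matérn designs with every radius and every number of proto-sites.*

*(b) If Assumption 2(b) is dropped, the same lower bound holds over all designs.*

The exponent in Theorem 4 is strictly smaller than that in Theorem 3 for every $\gamma>0$. No retuning, regression adjustment or bias correction can make the Matérn design rate-optimal in our model. Part (b) shows that the gain from crowding depends on the decay of interactions.

### 3.3 Aggregate Effect

**Theorem 5.** *Let Assumption 1 hold and let $V$ be sufficiently large. Then*
$$\mathfrak R(\Theta_0,\mathcal D_\infty)\asymp\begin{cases}V^{-\frac{\gamma}{2\gamma+d}}&\text{if }\gamma<d,\\[3pt] V^{-\frac{2\gamma+d}{4\gamma+5d}}&\text{if }\gamma>d.\end{cases}$$
*If $\gamma=d$, then $V^{-1/3}\lesssim\mathfrak R(\Theta_0,\mathcal D_\infty)\lesssim V^{-1/3}(\log V)^{7/2}$. For every $\gamma>0$ and $n\ge1$,*
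$$\mathfrak R(\Theta_0,\mathcal D_n)\gtrsim\min\{n,V\}^{-\frac{\gamma}{2\gamma+d}}.$$

The design for this theorem, given in Appendix A.5, assigns each large block of the region at random to one range of distances. Effects at short range are measured with isolated sites. Effects at long range are too weak to detect one site at a time, so they are measured with dense groups of sites. When $\gamma<d$, the last display shows that a rate-optimal design needs $\mathbf E|\mathbf S|\gtrsim V$. This excludes every design whose minimum separation diverges.

**Remark 1.** The lower bounds in Theorems 3, 4(a) and 5 are proved using only equilibria covered by Proposition 1. These results are therefore unchanged if the analyst also knows that (1) holds, or that outcomes arise from a smooth contractive equilibrium.

## 4 Practical Implementation

The analyst can substitute any lower bound $\tilde\gamma\in[0,\gamma]$ for $\gamma$ in (5). The undersmoothing condition of Theorem 2 then holds whenever $p\to0$. If $\tilde\gamma=\gamma$, the interval $\hat\theta\pm1.96\hat\sigma$ has length within a factor of order $p^{-1/2}$ of the minimax rate, and this factor may grow arbitrarily slowly. The choice $\tilde\gamma=0$ requires no knowledge of $\gamma$ and gives length of order $p^{-1/2}V^{-1/3}$.

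Distance should be measured in units of the range over which sites interact strongly. Each weight $W_u$ has at most $6^d(J+1)$ factors. It vanishes unless $6^d-1$ nearby cells are off, which suggests taking $p$ no larger than about $6^{-d}$. We have not optimized constants, and the theorems do not say how large a region must be before crowding outperforms separation.

## 5 Conclusion

When bounded spillovers and their interactions decay polynomially with distance, the rate-optimal experiment for a single site's effect deliberately places some sites close together. The dense zones measure contamination that a separated design has to accept as bias. For the effect near a site, this gives a rate that no uncrowded design can reach. For the aggregate effect under slow decay, a positive density of sites is unavoidable.

## Appendix A. Proofs of Main Results

We use the tail bounds of Lemma B.1 without further comment.

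### A.1 Theorem 1

There are $O(N)$ cells meeting $\mathcal R$. Also $r^df\lesssim1/N$ and $\mathbf EH_u^2\lesssim1/p$. This gives the bound on $\mathrm{Var}(\hat\theta^*)$.

**Step 1: Geometry.** Suppose two sites are less than $r$ apart. Their cells $v,v'$ touch. Let $Q,Q'$ be the respective owners. Since $v'$ is unblocked and touches the on cube $Q$, we have $v'\subseteq Q$, and hence $Q\subseteq Q'$. By symmetry $Q=Q'$.

Moreover $\ell_j\ge2^{J-j}(J+1-j)^{-4/d}\gtrsim1$. Every realization of $\mathbf S$ therefore has boundedly many points per unit ball. For a site $t$ whose cell has a level-$j$ owner,
$$\sum_{t'\in\mathbf S\setminus\{t\}}w_{tt'}\lesssim\ell_j^{-\alpha}+r^{-\gamma}.\tag{A.1}$$
The first term covers sites with the same owner and the second covers all others.

Let $\beta_v$ indicate that $v$ is unblocked. Let $\Lambda_v=M_j$ if $v$ has a level-$j$ owner, and $\Lambda_v=0$ if it has no owner. Given all the $\xi_Q$, the intensity of $\mathbf S$ on $v\cap\mathcal R$ is $\beta_v\Lambda_vr^{-d}$. Since $b_j\le p\sum_ia_i\le3p$ for all $j$ and $\mathbf E\Lambda_v=b_J$, we get $\mathbf E|\mathbf S|\le3pN$.

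Fix a cell $u$ and let $A=\mathbf S\setminus\Omega_0(u)$. Neither $A$ nor $W_u$ depends on $(\xi_u,U_u)$. If $W_u\neq0$, every cube of $\bigcup_{j\le J}\mathcal N_j(u)$ other than $u$ is off. In that case:

- $u$ is unblocked and the other cells in $\Omega_0(u)$ are empty. When $X_u\in\mathcal R$, it follows that $\mathbf S=A\cup\{X_u\}$ if $\xi_u=1$ and $\mathbf S=A$ otherwise.
- A site of $A$ with a level-$j$ owner lies outside $\Omega_j(u)$, and so at distance at least $2^jr$ from $u$.

**Step 2: Weights.** By (4) and $b_{j-1}\le3p\le1/2$, we have $|q_j|\le6p/M_j=6p_j/a_j$. For a level-$j$ cube $Q$, therefore,
$$\mathbf E\omega_{uQ}=1,\qquad|\omega_{uQ}|\lesssim a_j^{-1},\qquad\mathrm{Var}(\omega_{uQ})=\frac{(q-p_j)^2}{p_j(1-p_j)}\lesssim pa_j2^{-jd}.$$
The factors of $W_u$ are independent, and there are at most $6^d$ per level. Hence $W_u$, and any product of a subset of its factors, has mean one and variance $O(p)$. It follows that, for every level-$j$ cube $Q$,
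$$\mathbf E[|W_u|\xi_Q]\lesssim\max\{p_j,|q_j|\}\lesssim p/M_j.\tag{A.2}$$

**Step 3: Bias.** Integrating over $(\xi_u,U_u)$ gives
$$\mathbf EZ_u=\int_u\mathbf E\big[W_u\big(\mu(s,A\cup\{s\})-\mu(s,A)\big)\big]\,dF(s).$$
Since $\mathbf EW_u=1$, it suffices to show that
$$\big|\mathbf E\big[W_u\big(Y_x(S_0\cup A)-Y_x(S_0)\big)\big]\big|\lesssim p\,r^{-\alpha}2^{-J\gamma}\tag{A.3}$$
for $s\in u\cap\mathcal R$, $x\in B(s,h)$ and $S_0\in\{\varnothing,\{s\}\}$. By Lemma B.2,
$$Y_x(S_0\cup A)-Y_x(S_0)=\sum_{t\in A}D_tY_x(S_0)+\mathrm{Rem},\qquad|\mathrm{Rem}|\le2c\sum_{t\in A}w_{xt}\sum_{t'\in A\setminus\{t\}}w_{tt'}.$$

The linear term contributes
$$\sum_{v\not\subseteq\Omega_0(u)}r^{-d}\,\mathbf E[W_u\beta_v\Lambda_v]\int_{v\cap\mathcal R}D_tY_x(S_0)\,dt.$$
Write $W_u=W'W''$, where $W''$ collects the factors of cubes containing $v$. The variable $\Lambda_v$ depends only on cubes containing $v$, and $\beta_v$ depends only on the other cubes. Thus
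$$\mathbf E[W_u\beta_v\Lambda_v]=\mathbf E[W'\beta_v]\,\mathbf E[W''\Lambda_v].$$

Suppose $v\subseteq Q\in\mathcal L_j(u)$ with $j\le J$. A cube of level $i>j$ containing $Q$ belongs to $\mathcal N_i(u)$, so its factor forces it to be off. Cubes strictly inside $Q$ have no factor in $W_u$. By (4),
$$\mathbf E[W''\Lambda_v]=q_jM_j+(1-q_j)b_{j-1}=0.$$
Every remaining cell lies outside $\Omega_{J+1}(u)$. There $W''=1$, so $|\mathbf E[W_u\beta_v\Lambda_v]|\lesssim b_J\lesssim p$. By Assumption 2(a), the linear term is $O(pr^{-d}(2^Jr)^{-\gamma})$, as required.

For the remainder, group the sites $t$ by the level of their owner. By (A.2), those of level $j$ have intensity $O(pr^{-d})$ after weighting by $|W_u|$. By Step 1 they lie outside $\Omega_j(u)$. Using (A.1),
$$\mathbf E|W_u\mathrm{Rem}|\lesssim\sum_{j=0}^Jpr^{-d}(2^jr)^{-\gamma}\big(\ell_j^{-\alpha}+r^{-\gamma}\big)\lesssim pr^{-\alpha}\Big(r^{-\alpha}\sum_{j=0}^J2^{jd}a_j^{-2\alpha/d}+r^{-\gamma}\Big).$$
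The last sum is $O(2^{Jd})$. Since $2^J\le r$, the expression in parentheses is $O(r^{-\gamma})=O(2^{-J\gamma})$. This proves (A.3).

**Step 4: Variance.** When $W_u\ne0$, removing $A$ changes $\mu(X_u,\mathbf S)$ by $O(r^{-\gamma})$. Hence
$$|Z_u-Z_u^*|\lesssim N^{-1}|H_u|\big(|W_u-1|+r^{-\gamma}|W_u|\big).$$
As $H_u$ and $W_u$ are independent,
$$\sum_u\mathbf E(Z_u-Z_u^*)^2\lesssim\frac{p+r^{-2\gamma}}{pN}.\tag{A.4}$$

For a cube $Q$, let $Z_u^{Q,1}$ and $Z_u^{Q,0}$ be $Z_u$ recomputed with $\xi_Q$ set to one and to zero. Put $\Sigma_Q=\sum_{u\ne Q}(Z_u^{Q,1}-Z_u^{Q,0})$, which is independent of $\xi_Q$. The variable $\sum_{u\ne Q}(Z_u^{Q,0}-Z_u^*)$ does not depend on $(\xi_Q,U_Q)$. It differs from $\hat\theta-\hat\theta^*$ by $\xi_Q\Sigma_Q$, plus $Z_Q-Z_Q^*$ if $Q$ is a cell. Lemma B.3 gives
$$\mathrm{Var}(\hat\theta-\hat\theta^*)\le2\sum_u\mathbf E(Z_u-Z_u^*)^2+2\sum_{j=0}^J\ \sum_{Q\text{ of level }j}p_j\,\mathbf E\Sigma_Q^2.\tag{A.5}$$
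Since $2^Jr\le\lambda$, only $O(N2^{-jd})$ cubes of level $j$ can affect the estimator.

Fix such a cube $Q$. There are $O(2^{jd})$ cells within distance $6\sqrt d\,2^jr$ of it. For each of them, Step 2 bounds the $L^2$ norms of $Z_u^{Q,1}$ and $Z_u^{Q,0}$ by $O(N^{-1}p^{-1/2}a_j^{-1})$.

For every other cell, $H_uW_u$ does not involve $\xi_Q$. Switching $Q$ changes $\mathbf S$ only in cells touching $Q$, and so changes $O((2^jr)^d)$ sites. It therefore changes $\mu(X_u,\mathbf S)$ by $O((2^jr)^d\operatorname{dist}(u,Q)^{-\alpha})$. These bounds sum over the distant cells to $O(2^{jd}(2^jr)^{-\gamma})=O(2^{jd})$.

By Minkowski's inequality, $\mathbf E\Sigma_Q^2\lesssim2^{2jd}/(N^2pa_j^2)$. Since $p_j=pa_j^32^{-jd}$, the last term of (A.5) is $O(N^{-1}\sum_ja_j)=O(1/N)$. Together with (A.4), this completes the proof. ∎

### A.2 Theorem 2

Let $\sigma^2=\sum_u\mathbf E(Z_u^*)^2$ and $\mu_1(s)=\mu(s,\{s\})$. By Cauchy–Schwarz,
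$$\sigma^2\ge\frac{r^d}{p}\int f^2\mu_1^2\,ds\ge\frac{r^d}{pc^2V}\Big(\int\mu_1^2\,dF\Big)^2.$$
So $\sigma^2$ is of exact order $(pN)^{-1}$. Since $\sum_u(\mathbf EZ_u^*)^2\lesssim1/N=o(\sigma^2)$, we have $\mathrm{Var}(\hat\theta^*)/\sigma^2\to1$.

Also $\max_u|Z_u^*|\lesssim(pN)^{-1}=o(\sigma)$. Lindeberg's theorem gives $(\hat\theta^*-\theta_0)/\sigma\xrightarrow{d}\mathcal N(0,1)$. By Theorem 1, $\hat\theta-\hat\theta^*=o_p(\sigma)$.

Finally, $\sum_u(Z_u^*)^2$ has mean $\sigma^2$ and variance $O((pN)^{-3})=o(\sigma^4)$. Its square root differs from $\hat\sigma$ by at most $(\sum_u(Z_u-Z_u^*)^2)^{1/2}$, which is $o_p(\sigma)$ by (A.4). Hence $\hat\sigma/\sigma\xrightarrow{p}1$. ∎

### A.3 Theorem 3

Under (5), $N=r^{4\gamma+2d}$ and (3) holds for large $V$. Theorem 1 bounds the mean squared error by $O(1/(pN))=O(1/n+1/N)$. This proves the upper bound.

**Step 1: Tracts.** Let $R_0\le R\le\lambda$, where $R_0\ge4h$ is a large constant. Let $\mathcal R^+$ be the closed $h$-neighborhood of $\mathcal R$. Choose a maximal $R$-separated set of centers in $\mathcal R$, and partition $\mathcal R^+$ into *tracts* $T$ by nearest center. There are $O(V/R^d)$ tracts, each of diameter at most $3R$. Define a probability measure on $\mathcal R^+$ by
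$$\nu(E)=\int\frac{\eta(E\cap\mathcal A(s))}{\eta(\mathcal A(s))}\,dF(s).$$
Fubini's theorem gives $\nu(E)\lesssim\eta(E)/V$. If $s\in\mathcal R$ is within $R/5$ of the center of $T$, then $\mathcal A(s)\subseteq T$. Assumption 1 therefore yields
$$\nu(T)\gtrsim R^d/V,\qquad\eta(T)\asymp R^d.$$

Define
$$A_x(S)=\mathbf 1\{S\cap B(x,h)\ne\varnothing\},\qquad m_T(S)=\int_TA_x(S)\,d\eta(x),\qquad m(S)=\sum_Tm_T(S).$$
Then $m_T\lesssim R^d$ and $m\lesssim\min\{|S|,V\}$. Let $S'$ be a maximal subset of $S$ whose points are more than $2h$ apart. Their $h$-balls are disjoint, so $m\ge\underline\eta|S'|$. Their $3h$-balls cover $\{x:A_x(S)=1\}$, so this set meets $O(m)$ unit cubes $I$ of the integer grid.

**Step 2: A prior on equilibria.** Let $z$ have coordinates $z_0$ and $z_*$, one coordinate $z_I$ for each unit cube meeting $\mathcal R^+$, and one coordinate $z_T$ for each tract. Give $z$ the distribution in Lemma B.4. Set $Y_x=0$ outside $\mathcal R^+$, and for $x\in I\cap T$ set
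$$Y_x(S)=c_1A_x(S)\big(z_0+z_I+z_T+z_*\phi_T(S)\big),\qquad\phi_T=\tanh(R^{-\alpha}m_T).\tag{A.6}$$
Note that $\phi_T\asymp R^{-\alpha}m_T$, since the argument of $\tanh$ is $O(R^{-\gamma})$.

This is model (2) with state $(Y_x,A_x)$. The matrix $G(x,y)$ is $R^{-\alpha}$ times the identity if $x,y$ share a tract, and zero otherwise. Its norm is $O(w_{xy})$ and has row integrals $O(R^{-\gamma})$, which are at most $1/2$ if $R_0$ is large. Proposition 1 applies uniformly in $z$ and $R$. Since $Y$ is proportional to $c_1$, a small fixed $c_1$ gives Assumption 2 and (1) with the prescribed $c$. The estimand is
$$\theta_0=c_1\Big(z_0+\sum_I\nu(I)z_I+\sum_T\nu(T)z_T+e_*z_*\Big),\qquad0\le e_*\lesssim R^{-\alpha}.$$

**Step 3: Two unobservable directions.** The experimenter's randomization is independent of $z$. Condition on it, so that $\mathbf S=S$ is fixed. Let $\mathcal B$ be the conditional Bayes risk of an arbitrary estimator under squared error.

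Increasing $z_0$, while decreasing $z_I$ equally on every unit cube meeting $\{x:A_x(S)=1\}$, leaves all observed outcomes unchanged. These $O(m)$ cubes have total $\nu$-mass $O(m/V)$. By Lemma B.4, there is a constant $c_2>0$ such that
$$\mathcal B\gtrsim\frac1{1+m}\qquad\text{if }m\le c_2V.\tag{A.7}$$

The outcomes are also unchanged in the direction with $\delta_*=-1$, $\delta_T=\phi_T(S)$ and all other coordinates zero. Along it, $\theta_0$ has derivative $c_1(\sum_T\nu(T)\phi_T-e_*)$. The sum is at least of order $R^{d-\alpha}m/V$, which dominates $e_*$ when $mR^d/V$ is large. By Lemma B.4, there is a constant $C_1$ such that
$$\mathcal B\gtrsim\frac{(mR^d/V)^2}{R^{2\alpha}+\sum_Tm_T^2}\qquad\text{if }m\ge C_1V/R^d.\tag{A.8}$$

**Step 4: Choice of scale.** Take $r$ as in (5) and $R=r^2$. Then $R^{2\alpha}=NR^d$, $V/R^d=o(N)$ and $N=o(V)$.

If $m<N$, then (A.7) applies. If $m\ge N$, the denominator in (A.8) is $O(mR^d)$, and so
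$$\mathcal B\gtrsim mR^d/V^2\ge Nr^{2d}/V^2=1/N.$$
Because $m\lesssim|S|$, both cases give $\mathcal B\gtrsim1/N+1/(1+|S|)$. Average over the design and apply Jensen's inequality. The worst-case risk is at least the Bayes risk, so the lower bound follows. ∎

### A.4 Theorem 4

Let $R=V^{1/(2\gamma+3d)}$ and $N_0=V/R^d=R^{2\alpha}$. The claimed rate is $N_0^{-1/2}$.

**Lower bound in (a).** Use the prior (A.6) and write $n=\mathbf E|\mathbf S|$. Let $C_2\ge1$ be a constant to be chosen. If $n\le C_2N_0$, then $m=O(C_2N_0)$ with probability at least $1/2$, and (A.7) gives the result.

Suppose $n>C_2N_0$. Let $\Pi(\rho)$ count the ordered pairs of sites within distance $\rho$, including pairs $(s,s)$. By (6), $\mathbf E\Pi(\rho)\le n+Kn^2\rho^d/V$. Taking $\rho=\sqrt d\lambda$ gives $\mathbf E|\mathbf S|^2\lesssim n^2$. By the Paley–Zygmund and Markov inequalities, there is an event with probability bounded away from zero on which
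$$|\mathbf S|\ge n/2,\qquad\Pi(4h)\lesssim n+n^2/V,\qquad\Pi(4R)\lesssim n^2/N_0.$$
None of these constants depends on $C_2$. Work on this event, and let $\bar n=\min\{n,V\}$.

Assign each site to a point within distance $2h$ in the set $S'$ of Appendix A.3. Cauchy–Schwarz gives $|\mathbf S|^2\le|S'|\,\Pi(4h)$, so $m\gtrsim|S'|\gtrsim\bar n$.

Next, $m_T$ is at most a constant times the number of sites within $h$ of $T$. Any two such sites are within $4R$ of each other, and each site is within $h$ of $O(1)$ tracts. Hence
$$\sum_Tm_T^2\lesssim\min\{\Pi(4R),VR^d\}\lesssim\bar n^2/N_0.$$
For $C_2$ and $V$ large, $m\ge C_1N_0$. Then (A.8) gives
$$\mathcal B\gtrsim\frac{(\bar n/N_0)^2}{N_0+\bar n^2/N_0}\gtrsim\frac1{N_0}.$$

**Membership and attainment.** If sites are always at least $r$ apart, the left side of (6) is $O(n(\rho/r)^d)$. Such a design is therefore uncrowded whenever $n\gtrsim V/r^d$. This covers our design with $J=0$, $p=1/6$ and $r=R$, for which $n=p(1-p)^{3^d-1}\mathrm{Vol}(\mathcal R)/r^d$ and $\mathrm{Vol}(\mathcal R)\ge V/\bar f$. By Theorem 1, that design attains the rate.

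FL's design draws $n_0$ independent proto-sites from $F$. It retains an $r$-separated subset and treats each retained point with a fixed probability. A proto-site is retained with probability equal to the reciprocal of the number of proto-sites in its $r$-ball. Jensen's inequality gives $n\gtrsim\min\{n_0,V/r^d\}$. If $n_0\ge V/r^d$, the previous paragraph applies. Otherwise, (6) follows because the expected number of proto-site pairs within distance $\rho$ is $O(n_0^2\rho^d/V)$.

**Part (b).** Let $x_I$ be the center of the unit cube $I$. For $x\in I$, replace (A.6) by
$$Y_x(S)=c_1A_x(S)\big(z_0+z_I+z_*R^{-\alpha}\mathbf 1\{|S\cap B(x_I,R)|\ge2\}\big).$$
This satisfies Assumption 2(a) for small $c_1$, and $\theta_0=c_1(z_0+\sum_I\nu(I)z_I)$.

Call $I$ isolated if it meets $\{x:A_x(S)=1\}$ and the indicator above is zero. An isolated cube is within $h$ of a site that has no other site within $R/2$. There are therefore $O(N_0)$ isolated cubes, with total $\nu$-mass $o(1)$.

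Take $\delta_0=R^{-\alpha}$, $\delta_*=-1$, $\delta_I=-R^{-\alpha}$ on isolated cubes, and all other coordinates zero. This direction leaves the outcomes unchanged and has $\|\delta\|\lesssim1$. Along it, $\theta_0$ has derivative of order $R^{-\alpha}$. Lemma B.4 gives $\mathcal B\gtrsim R^{-2\alpha}=1/N_0$ for every $S$. ∎

### A.5 Theorem 5

**Lower bounds.** With the tracts and the prior of Appendix A.3, let
$$Y_x(S)=c_1\big(z_T+z_*\phi_T(S)\big)\qquad\text{for }x\in T,$$
and $Y_x=0$ outside $\mathcal R^+$. Then $\Theta_0=c_1ez_*$, where $e=\int\sum_T\eta(T)\phi_T(\{s\})\,dF(s)$. The direction $\delta_*=1$, $\delta_T=-\phi_T(S)$ leaves the outcomes unchanged. By Lemma B.4,
$$\mathcal B\gtrsim\frac{e^2}{1+\sum_T\phi_T(S)^2}.$$
We make two choices of $\phi_T$. Both use $\eta(T)\asymp R^d$ and $m(\{s\})\asymp1$.

First take $\phi_T=\tanh(R^{-\alpha}m_T)$. Then $e\gtrsim R^{-\gamma}$ and $\sum_T\phi_T^2\lesssim R^{-(2\gamma+d)}m$. Choose $R=\max\{R_0,\min\{n,V\}^{1/(2\gamma+d)}\}$. Jensen's inequality gives the last claim of the theorem.

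Second take $\phi_T=R^{-2\alpha}\tanh(m_T)$. Proposition 1 still applies, because $y\mapsto R^{-2\alpha}\tanh(R^\alpha y)$ and its first two derivatives are bounded by one. Now $e\gtrsim R^{-(2\gamma+d)}$ and $\sum_T\phi_T^2\lesssim VR^{-(4\gamma+5d)}$. Choose $R=V^{1/(4\gamma+5d)}$.

Together these give $\mathfrak R(\Theta_0,\mathcal D_\infty)\gtrsim\epsilon$, where
$$\epsilon=\max\Big\{V^{-\frac{\gamma}{2\gamma+d}},\ V^{-\frac{2\gamma+d}{4\gamma+5d}}\Big\}.$$
The first entry is the larger when $\gamma<d$, and the second when $\gamma>d$. We now prove the upper bound.

**Step 1: Design.** We redefine the design parameters for this proof, and all cubes are standard dyadic cubes. Let $L=2^J$ be the largest power of two not exceeding $\epsilon^{-1/\gamma}$. Then $L^{-\gamma}\asymp\epsilon$ and $L^d/V\le\epsilon^2$.

Let $j^*=J$ if $\gamma\le d$, and $j^*=\lfloor\log_2\epsilon^{-1/(2\gamma+d)}\rfloor$ otherwise. Put $p=9^{-d}$, and for $0\le j\le J$ choose
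$$a_j\propto(1+j)^{-2}+(1+|j-j^*|)^{-2},\qquad\sum_ja_j=p.$$
Let $\ell_j$ be $(\epsilon2^{j\gamma}a_j)^{-1/\alpha}$ rounded up to a power of two, and let $\rho_j=\max\{2^j,\ell_j\}$. Since $a_j\gtrsim(\log V)^{-2}$, we have $1\le\ell_j\le\rho_j\le L$ for large $V$.

Let $\Omega_j(s)$ be the union of the cube of side $2^j$ containing $s$ and the cubes of that side touching it. Define shells $\Xi_0(s)=\Omega_1(s)$ and $\Xi_j(s)=\Omega_{j+1}(s)\setminus\Omega_j(s)$ for $j\ge1$. The shell $\Xi_j(s)$ depends on $s$ only through its cube of side $2^j$, and lies within sup-distance $3\cdot2^j$ of that cube.

The *neighbors* of a cube are the other cubes of the same side in the $9\times\cdots\times9$ array centered on it. Call cubes of side $L$ *blocks*. Each block independently receives label $j$ with probability $a_j$, and otherwise no label. A block meeting $\mathcal R$ is *active* if it is labeled and none of its neighbors is. It is active with label $j$ with probability $\bar a_j=a_j(1-p)^{9^d-1}\asymp a_j$.

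Divide an active block with label $j$ into *plots* $P$ of side $\rho_j$. Independently in each plot, do the following.

1. Draw a uniformly shifted lattice of spacing $\ell_j$. Its points in $P$ share one level-$j$ shell, which we call $\Xi_P$. This is because either $\rho_j=2^j$ or there is exactly one point.
2. Retain each point $s$ independently with probability $Vf(s)/\bar f$, and call the result $\Gamma_P$.
3. Draw $\xi_P\sim\mathrm{Ber}(p)$, and treat $\Gamma_P$ if $\xi_P=1$.

The resulting $\mathbf S$ has at most one site per unit cube. With $j$ the label of the block containing $P$, define
$$\hat\Theta=\sum_P\frac{\bar f\ell_j^d}{V\bar a_j}W_P\int_{\Xi_P}Y_x(\mathbf S)\,d\eta(x),\qquad W_P=\frac{\xi_P-p}{p(1-p)}\prod_{P'}\frac{1-\xi_{P'}}{1-p}.$$
The product runs over the neighbors of $P$ in the same block, so $|W_P|\lesssim1$.

**Step 2: Conditional mean.** Condition on the labels. Let $S'$ be the treated sites outside $P$ and those neighbors. Then
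$$\mathbf E\Big[W_P\int_{\Xi_P}Y_x(\mathbf S)\,d\eta\Big]=\mathbf E\int_{\Xi_P}\big(Y_x(S'\cup\Gamma_P)-Y_x(S')\big)\,d\eta.$$
Apply Lemma B.2 with $S_0=\varnothing$. If $j\ge1$, every $t\in S'\cup\Gamma_P$ is at distance at least $2^j$ from $\Xi_P$. Hence $\int_{\Xi_P}w_{xt}\,d\eta(x)\lesssim2^{-j\gamma}$, and this also holds for $j=0$.

For $t\in\Gamma_P$, split the other sites into those in the same plot, the same block and other blocks. This gives
$$\sum_{t'\ne t}w_{tt'}\lesssim\ell_j^{-\alpha}+(\rho_j/\ell_j)^d\rho_j^{-\alpha}+L^{-\gamma}\lesssim\ell_j^{-\alpha}+\epsilon.$$
Since $2^{-j\gamma}\ell_j^{-\alpha}\le\epsilon a_j$ and $2^{-j\gamma}\lesssim a_j$, the integrated remainder is $O(|\Gamma_P|\epsilon a_j)$.

The intensity of $\Gamma_P$ is $Vf/(\bar f\ell_j^d)$. Summing over the plots in each block $\mathsf B$, we obtain
$$\mathbf E[\hat\Theta\mid\text{labels}]=\sum_{\mathsf B}\sum_j\frac{\mathbf 1\{\mathsf B\text{ active with label }j\}}{\bar a_j}\,\Theta_{\mathsf Bj}+O(\epsilon),\tag{A.9}$$
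where the $O(\epsilon)$ bound is deterministic and
$$\Theta_{\mathsf Bj}=\int_{\mathsf B}\int_{\Xi_j(s)}D_sY_x(\varnothing)\,d\eta(x)\,dF(s)=O\big(F(\mathsf B)2^{-j\gamma}\big).$$

The double sum in (A.9) has mean $\sum_{\mathsf B,j}\Theta_{\mathsf Bj}=\Theta_0+O(L^{-\gamma})$. The term for block $\mathsf B$ is $O(F(\mathsf B))$ and is independent of all but $O(1)$ other blocks' terms. The variance of the sum is thus $O(\sum_{\mathsf B}F(\mathsf B)^2)=O(L^d/V)$. So the conditional mean is within $O(\epsilon)$ of $\Theta_0$ in $L^2$.

**Step 3: Conditional variance.** Redraw all variables of one plot with label $j$. This changes the weight or the shell of $O(1)$ terms of $\hat\Theta$, each of size $O(\ell_j^d2^{jd}/(Va_j))$. It also changes at most $2(\rho_j/\ell_j)^d\le2\cdot2^{jd}$ sites.

Shells in one block have bounded overlap. By Assumption 2(a), each changed site therefore moves the remaining terms of its own block by $O(\ell_j^d/(Va_j))$ in total.

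Other active blocks are at sup-distance at least $4L$. A block with label $i$ has $\rho_i^{-d}$ plots per unit volume. Each changed site therefore moves the terms of the other blocks by at most a constant times
$$L^{-\gamma}\max_i\frac{\ell_i^d2^{id}}{\rho_i^dVa_i}\lesssim\frac\epsilon V\max_i\frac{\min\{\ell_i,2^i\}^d}{a_i}\lesssim\frac1V.$$
The last step uses $\min\{\ell_i,2^i\}^{2\gamma+d}\le\ell_i^\alpha2^{i\gamma}\lesssim(\epsilon a_i)^{-1}$ and $a_i\gtrsim(\log V)^{-2}$.

The total change in $\hat\Theta$ is thus $O(\ell_j^d2^{jd}/(Va_j))$. The expected number of plots with label $j$ is $O(a_jV/\rho_j^d)$. By Lemma B.3,
$$\mathbf E\,\mathrm{Var}(\hat\Theta\mid\text{labels})\lesssim\sum_j\frac{\ell_j^{2d}2^{2jd}}{\rho_j^dVa_j}\lesssim\frac1V\sum_j\frac{v_j}{a_j^3},$$
where
$$v_j=\min\Big\{\epsilon^{-2/\alpha}2^{j(d-\gamma)/\alpha},\ \epsilon^{-1/\alpha}2^{j(\gamma+2d)/\alpha}\Big\}^d.$$

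If $\gamma<d$, the first entry increases geometrically in $j$ and is of order $L$ at $j=J$. Recall that $L^d\le V\epsilon^2$.

If $\gamma>d$, the first entry decreases and the second increases. At $j=j^*$ both are of order $\epsilon^{-3/(2\gamma+d)}$, whose $d$th power equals $V\epsilon^2$.

In both cases $v_j\lesssim V\epsilon^22^{-\kappa|j-j^*|}$ for some $\kappa>0$. As $a_j^{-3}\lesssim(1+|j-j^*|)^6$, the variance is $O(\epsilon^2)$. If $\gamma=d$, we still have $v_j\lesssim V\epsilon^2$, and the variance is $O(\epsilon^2J^7)$. Combining this with Step 2 completes the proof. ∎

### A.6 Proposition 1

The right side of (2) is a contraction in the supremum norm, which gives existence and uniqueness.

**Resolvent bound.** We use a standard argument for kernels with polynomial decay (cf. Jaffard, 1990). Let $\mathcal G$ be the integral operator with kernel $g$. A path of $i$ steps from $x$ to $y$ has a step of length at least $\|x-y\|/i$. On that step, $g\le c_\Phi i^\alpha w_{xy}$. By symmetry of $g$, the other steps integrate to at most $\varrho^{i-1}$.

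So $\mathcal G^i$ has kernel at most $c_\Phi i^{1+\alpha}\varrho^{i-1}w_{xy}$. Iterating and summing over $i$ shows that, for bounded nonnegative functions $\chi$ and $b$,
$$\chi\le b+\mathcal G\chi\quad\Longrightarrow\quad \chi(x)\le b(x)+C\int w_{xy}b(y)\,d\eta(y).\tag{A.10}$$

**First differences.** The function $\chi(x)=\|D_s\psi_x\|$ satisfies the premise of (A.10) with $b(x)=2c_\Phi\mathbf 1\{\|x-s\|\le h\}$. Hence $\|D_s\psi_x\|\le Cw_{xs}$. Let $E_x$ be the integral in (2). Lemma B.1 then gives $\|D_sE_x\|\le Cw_{xs}$.

**Second differences.** Suppose $s,t\notin B(x,h)$. Then the first argument of $\Phi_x$ is the same at all four configurations. Replace $E_x(S\cup\{s,t\})$ by $E_x(S)+D_sE_x+D_tE_x$. The Lipschitz and second-derivative bounds give
$$\|D_sD_t\psi_x\|\le\|D_sD_tE_x\|+c_\Phi\|D_sE_x\|\,\|D_tE_x\|.$$
If instead $s\in B(x,h)$, the first-difference bound gives $\|D_sD_t\psi_x\|\le2Cw_{xt}\le C'w_{xs}w_{xt}$. The case $t\in B(x,h)$ is symmetric.

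By Lemma B.1, $\chi(x)=\|D_sD_t\psi_x\|$ therefore satisfies the premise of (A.10) with $b(x)=C''w_{st}(w_{xs}+w_{xt})$. The convolution bound in that lemma yields Assumption 2(b).

**Condition (1).** If $S$ and $S'$ agree on $B(x,\rho)$ with $\rho\ge2h$, apply (A.10) to $\chi(y)=\|\psi_y(S)-\psi_y(S')\|$ with $b(y)=2c_\Phi\mathbf 1\{\|y-x\|>\rho/2\}$. This gives $\chi(x)\le C\rho^{-\gamma}$. For $\rho<2h$, boundedness suffices. ∎

## Appendix B. Auxiliary Lemmas

### B.1 Kernels and Expansions

**Lemma B.1.** *If a measure $\zeta$ has uniformly bounded mass on unit balls, then $\int_{\|y-x\|\ge\rho}w_{xy}\,d\zeta(y)\le C(1+\rho)^{-\gamma}$ for all $\rho\ge0$. Moreover,*
$$w_{xs}w_{xt}\le2^\alpha w_{st}(w_{xs}+w_{xt}),\qquad\int w_{xs}w_{xt}\,d\zeta(x)\le Cw_{st}.$$

*Proof.* The first bound follows by summing over dyadic shells. The second holds because one of $\|x-s\|$ and $\|x-t\|$ is at least $\|s-t\|/2$. Integrating it gives the third. ∎

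**Lemma B.2.** *Under Assumption 2, if $S_0\subseteq S'$ and $A\cap S'=\varnothing$, then*
$$\Big|Y_x(S'\cup A)-Y_x(S')-\sum_{t\in A}D_tY_x(S_0)\Big|\le c\sum_{t\in A}\ \sum_{t'\in(S'\cup A)\setminus(S_0\cup\{t\})}w_{tt'}(w_{xt}+w_{xt'}).$$

*Proof.* Add the points of $A$ one at a time. The increment from $t$ is $D_tY_x(S_t)$ for some $S_t$ with $S_0\subseteq S_t\subseteq(S'\cup A)\setminus\{t\}$. The difference $D_tY_x(S_t)-D_tY_x(S_0)$ telescopes into one second difference for each $t'\in S_t\setminus S_0$. Apply Assumption 2(b). ∎

### B.2 Moments and Information

**Lemma B.3** (Efron–Stein; Boucheron et al., 2013, Theorem 3.1). *Let $X$ be a square-integrable function of independent variables $\zeta_1,\dots,\zeta_k$. For each $i$, let $X^{(i)}$ be a square-integrable function of the variables other than $\zeta_i$. Then $\mathrm{Var}(X)\le\sum_i\mathbf E(X-X^{(i)})^2$.*

The last lemma is a directional form of the van Trees inequality (Gill and Levit, 1995).

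**Lemma B.4.** *Let $z\in\mathbb R^k$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Suppose $\hat\vartheta(z)$ is constant on every line with direction $\delta\neq0$. Then, for any $e\in\mathbb R^k$,*
$$\mathbf E\big(\hat\vartheta(z)-\langle e,z\rangle\big)^2\ge\frac{\langle e,\delta\rangle^2}{\pi^2\|\delta\|^2}.$$

*Proof.* We may assume the left side is finite. The joint density $\varphi$ is $C^1$ with compact support. Integration by parts along each line gives $\int(\hat\vartheta-\langle e,z\rangle)\,\partial_\delta\varphi\,dz=\langle e,\delta\rangle$. Each coordinate has Fisher information $\pi^2$, so $\int(\partial_\delta\varphi)^2/\varphi\,dz=\pi^2\|\delta\|^2$. Apply Cauchy–Schwarz. ∎
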